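# Switched Volterra equations with analytic kernels: the reachable set from an equilibrium

Claude

*Autonomous unpublished manuscript*

Abstract. We consider nonlinear Volterra equations of convolution type that start at an equilibrium and are controlled by switching at variable time-instants. The nonlinearities are real-analytic, the kernels are Laplace transformable and real-analytic for $t>0$, and solutions are assumed to exist up to the terminal time. We determine exactly the kernels for which the reachable set of every such system has dense interior in its affine hull, so that there are no nonlinear constraints. A single nonzero kernel has this property if and only if its Laplace transform is transcendental. In that case accessibility in $R^n$ is decided by $n$ steps of a Kalman-type recursion, without Lie brackets. The proof rests on a linear disjointness theorem for Laplace transforms.

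## 1. Introduction.

When a system is controlled through its switching times, a basic question is in how many directions the terminal state can be moved. For analytic ordinary differential equations, the answer is given by the theorems of Sussmann and Jurdjevic [SJ] and Krener [Kr]. The reachable set lies in a manifold, it has dense interior there, and the dimension is computed from Lie brackets. This manifold is usually curved, because integration by parts creates nonlinear identities among the components of the state.

In models of epidemics, populations and materials with memory, integration is replaced by convolution with a kernel. Belbas and Schmidt [BS1, BS2] derived first-order optimality conditions for Volterra equations with piecewise constant controls, and [BS2] contains the derivatives of the state with respect to the switching times. Their terminal state is free. Before it can be prescribed, one needs to know what the switching times are able to achieve. They also stress that distributed memory makes a system unlike both ordinary and delay equations. We shall see that it changes the shape of the reachable set.

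Several earlier works bear on this question. Guo, Gustavson and Li [GGL] showed that Volterra operators with separable kernels satisfy a twisted form of integration by parts. Bhalekar and Patil [BP] argue that uncontrolled systems of fractional order have no invariant manifolds other than linear subspaces. Lü and Zuazua [LZ] proved that linear fractional systems cannot be brought to rest together with their memory; our concern is the terminal value of the state alone. We know of no earlier characterization of the kernels that allow nonlinear constraints.

We give such a characterization for analytic systems that start at an equilibrium, under conditions (1)-(4) of section 2. The kernels may be weakly singular, and the control may have as few as two values. For a finite family of kernels, nonlinear constraints can occur if and only if the Laplace transforms satisfy a polynomial equation over the rational functions with nonzero constant term (Theorem 5.2). For one kernel, this means that the transform is an algebraic function. With any other kernel of our class, for example $(1+t)^{-\beta}$ with $\beta>0$, a Gaussian, or a lognormal density, the reachable set has dense interior in the smallest invariant affine subspace through the initial state (Theorem 6.1). Section 7 draws a consequence for optimal control with a prescribed terminal state.

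The main tool is Theorem 3.2. A classical theorem of Weierstrass describes the functions $h$ for which $h(z_1)$, $h(z_2)$ and $h(z_1+z_2)$ are algebraically dependent; see [Ph], and [BK] for vector versions. We need to understand relations among the values at all partial sums of arbitrarily many variables. For transforms of analytic kernels, we prove that all such relations come from rational functions. No information about the singularities of the transform is needed, and it may be entire.

We retain the switching mechanism of [BS2] but not its jumps of the state. We obtain no bound on the number of switchings, and we do not assert that the initial state is interior to the reachable set.

## 2. Statement of the problem.

The horizon is $[0,T]$, and the control values lie in an arbitrary set $U$. A switching control consists of an integer $N\ge 0$, values $\mathbf a=(a_0,\dots,a_N)$ in $U$, and times

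$$\boldsymbol\tau\in S_N:=\{(\tau_1,\dots,\tau_N):0<\tau_1<\dots<\tau_N<T\}.$$

With $\tau_0=0$ and $\tau_{N+1}=T$, it is the function $u(t)=a_i$ on $(\tau_i,\tau_{i+1})$. The state $y(t)\in R^n$ satisfies

$$y(t)=y_0+\sum_{j=1}^p\int_0^t k_j(t-s)\,f_j(y(s),u(s))\,ds. \tag{2.1}$$

Equations with a matrix kernel can be written in this form. We abbreviate (2.1) as $y=y_0+K*f(y,u)$, where $K=(k_1I,\dots,k_pI)$ and $f=\mathrm{col}[f_1,\dots,f_p]$.

Let $a_*\in U$ be a distinguished value. Given finitely many values $\omega_0=a_*,\omega_1,\dots,\omega_m$ in $U$, and $v\in L^\infty(0,T;R^m)$, we put $v_0:=1-v_1-\dots-v_m$ and consider also

$$y=y_0+K*\sum_{\mu=0}^m v_\mu f(y,\omega_\mu). \tag{2.2}$$

We call $v$ a relaxed control if $v_0,\dots,v_m\geq0$. Switching controls are special cases. Our conditions are the following.

(1). Each $k_j$ is real, not identically zero, and real-analytic on $(0,\infty)$, and $\int_0^\infty e^{-\sigma t}|k_j(t)|\,dt<\infty$ for some $\sigma$.

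(2). Each $f_j(\cdot,a):R^n\to R^n$ is real-analytic.

(3). $f_j(y_0,a_*)=0$ for every $j$.

(4). For every relaxed control, (2.2) has a continuous solution on $[0,T]$.

Solutions are unique by (2). Condition (4) holds if the $f_j(\cdot,a)$ have at most linear growth. It also holds for triangular systems, in which each component is driven only by earlier components and the control.

The reachable set $\mathcal R(T)$ is the set of values $y(T)$ produced by switching controls. It contains $y_0$, so its affine hull is $y_0+V$ for a linear subspace $V$. We call $\mathcal R(T)$ *flat* if its interior relative to $y_0+V$ is dense in $\mathcal R(T)$. An analytic function that vanishes on a flat reachable set vanishes on its whole affine hull.

For example, the system

$$y_i=k*(u\,y_1^{\,i-1}),\qquad 1\le i\le n,\qquad U=\{0,1\}, \tag{2.3}$$

with $k=1$ is confined to the curve $y_i=y_1^i/i$. For $n\ge2$ its reachable set is not flat.

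Let $\hat k=(\hat k_1,\dots,\hat k_p)$ denote the Laplace transforms. We call the family of kernels *resonant* if there is a polynomial $Q(\zeta,w_1,\dots,w_p)$ such that

$$Q(\zeta,\hat k(\zeta))\equiv0,\qquad Q(\zeta,0)\not\equiv0. \tag{2.4}$$

Our aim is to prove that resonance is precisely the obstruction to flatness.

## 3. Linear relations among Laplace transforms.

This section is independent of the control problem. Let $\mathcal A$ be the set of Laplace transforms of complex-valued functions that are real-analytic on $(0,\infty)$ and integrable against some $e^{-\sigma t}$. We identify functions that agree on a right half-plane. Each member of $\mathcal A$ tends to zero uniformly as $\mathrm{Re}\,\zeta\to\infty$.

The space $\mathcal A$ contains $1/\zeta$. It is closed under differentiation and under the substitutions $\zeta\mapsto a\zeta+b$ with $a>0$, $b\in\mathbb C$. It is also closed under products, because every term of

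$$(k*l)(t)=\int_0^c\big[k(s)l(t-s)+l(s)k(t-s)\big]ds+\int_c^{t-c}k(t-s)l(s)\,ds$$

is analytic near $t=2c>0$. We denote its field of fractions by $\mathcal M$. This field contains $\mathbb C(\zeta)$.

We first note that

$$h\in\mathcal M,\quad \delta>0,\quad h(x)=O(e^{-\delta x})\ \text{ as } x\to+\infty\quad\Longrightarrow\quad h=0. \tag{3.1}$$

Since denominators are bounded, it suffices to treat $h=\hat k\in\mathcal A$. The entire function $\int_0^\delta e^{\zeta(\delta-t)}k(t)\,dt$ is of exponential type, and it is bounded on the left half-plane and on the positive axis. By the Phragmén-Lindelöf principle in the two remaining quadrants, it is constant. It tends to zero at $-\infty$, so it vanishes. Thus $k=0$ on $(0,\delta)$, and $k=0$ by analyticity.

Next, let $W_1,\dots,W_q$ be nonzero members of $\mathcal A$. We show that there are complex points $x_\nu$, with $\mathrm{Re}\,x_\nu\to\infty$, such that no $W_i$ vanishes on $|\zeta-x_\nu|<1$ and

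$$\max_i\ \sup_{|\zeta-x_\nu|<1}\ |W_i'(\zeta)/W_i(\zeta)|\longrightarrow0. \tag{3.2}$$

All $|W_i|$ are at most $1$ on some right half-plane. Fix $\varepsilon>0$. By (3.1), applied to $W_1\cdots W_q$, there are arbitrarily large real $x$ with $|W_i(x)|\ge e^{-\varepsilon x}$ for every $i$.

We apply Jensen's formula and Landau's lemma [T2, §3.9] on the disc $|\zeta-x|\le x/2$. They show that $W_i$ has at most $C\varepsilon x$ zeros $\zeta_l$ in $|\zeta-x|\le x/4$, and that

$$\Big|\frac{W_i'(\zeta)}{W_i(\zeta)}-\sum_l\frac1{\zeta-\zeta_l}\Big|\le C\varepsilon\qquad\text{for }|\zeta-x|\le x/8,$$

with an absolute constant $C$. Hence the area integral of $\sum_i|W_i'/W_i|$ over the last disc is $O(\varepsilon x^2)$.

That disc contains at least $cx^2$ disjoint discs of radius $2$, with $c>0$ absolute, and only $O(\varepsilon x)$ of them contain a zero. On one of the others the integral is $O(\varepsilon)$. The mean value property bounds each $W_i'/W_i$ by $O(\varepsilon)$ on the concentric unit disc. Letting $\varepsilon\to0$ gives (3.2).

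We use (3.2) to recognize rational functions. Write $h_b(\zeta):=h(\zeta+b)$. Suppose that $h\in\mathcal M$, that $\mathcal V\subset\mathcal M$ is a finite-dimensional complex space, and that

$$\text{for uncountably many } b\in\mathbb C \text{ there is } w\in\mathcal V\setminus\{0\}\text{ with } h_bw\in\mathcal V. \tag{3.3}$$

After multiplication by a common denominator, we may assume $\mathcal V\subset\mathcal A$. Let $g_1,\dots,g_q$ be a basis of $\mathcal V$, and write $h=h^+/h^-$ with $h^\pm\in\mathcal A$. For large $\sigma$, the Wronskian in $\zeta$ of the $2q$ functions $h^\pm(\zeta+b)g_i(\zeta)$ is holomorphic on the convex domain

$$\{(\zeta,b):\ \mathrm{Re}\,\zeta>\sigma,\ \mathrm{Re}(\zeta+b)>\sigma\}.$$

It vanishes for uncountably many $b$, and therefore identically. So these $2q$ functions are linearly dependent for every $b$.

Let $W_i$ be the Wronskian of $g_1,\dots,g_i$, let $W_0=1$, and choose $x_\nu$ as in (3.2). By the Frobenius factorization, $\mathcal V$ is annihilated by

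$$\Big(\frac d{d\zeta}-\theta_q\Big)\cdots\Big(\frac d{d\zeta}-\theta_1\Big),\qquad\theta_i=\frac{W_i'}{W_i}-\frac{W_{i-1}'}{W_{i-1}}. \tag{3.4}$$

In the variable $\eta=\zeta-x_\nu$, the coefficients of this operator converge to those of $(d/d\eta)^q$, locally uniformly for $|\eta|<1$.

Fix a real $\zeta_0>\sigma+1$ and take $b=\zeta_0-x_\nu$. For large $\nu$ we obtain $v_\nu,w_\nu\in\mathcal V$, not both zero, with

$$h^+(\zeta_0+\eta)\,w_\nu(x_\nu+\eta)=h^-(\zeta_0+\eta)\,v_\nu(x_\nu+\eta),\qquad|\eta|<1.$$

Normalize the pair so that its vector of derivatives of orders $0,\dots,q-1$ at $\eta=0$ has length one. By continuous dependence for the differential equations defined by (3.4), a subsequence of the pairs converges locally uniformly to a pair of polynomials $(v,w)\neq(0,0)$. In the limit, $h^+(\zeta_0+\eta)w(\eta)=h^-(\zeta_0+\eta)v(\eta)$. This forces $w\ne0$, and we have proved:

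**Lemma 3.1.** If $h\in\mathcal M$ satisfies (3.3) for a finite-dimensional space $\mathcal V\subset\mathcal M$, then $h$ is rational. ///

We pass to several variables $z\in\mathbb C^s$. Let $\ell_0,\dots,\ell_\nu$ be nonzero, pairwise non-proportional linear forms with nonnegative coefficients. We work in the field of functions meromorphic on some tube $\{\mathrm{Re}\,z_i>\sigma\text{ for all }i\}$, identifying functions that agree on a smaller tube. Let $\mathbb F_\nu$ be the subfield generated by $\mathbb C(z)$ and all $h\circ\ell_i$ with $h\in\mathcal M$ and $1\le i\le\nu$. It is stable under partial derivatives and complex translations. We prove the following assertion by induction on $\nu$.

$(D_\nu)$: If $h_1,\dots,h_q\in\mathcal M$ are linearly independent over $\mathbb C(\zeta)$, then $h_1\circ\ell_0,\dots,h_q\circ\ell_0$ are linearly independent over $\mathbb F_\nu$.

Put $\mathbf 1=(1,\dots,1)$. Assertion $(D_0)$ follows by clearing denominators and restricting a relation to a line $z^0+\zeta\mathbf 1$ on which its coefficients do not all vanish.

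Assume $(D_{\nu-1})$, and suppose that $(D_\nu)$ fails. Take a relation

$$\sum_i c_i\,(h_i\circ\ell_0)=0,\qquad c_i\in\mathbb F_\nu, \tag{3.5}$$

with the least possible number of nonzero coefficients, one of which equals $1$. Differentiation in a direction of $\ker\ell_0$ gives a shorter relation. Hence all these derivatives of the $c_i$ vanish. (This is the usual shortest-relation argument of differential algebra.)

Let $c$ be any one of the coefficients. Choose $z^0$ in the tube at which its denominator is nonzero. The restriction of $c$ to $z^0+\zeta\mathbf 1$, expressed in the coordinate $\ell_0$, is an element $h$ of $\mathcal M$. Then $c=h\circ\ell_0$ near $z^0$, and hence everywhere. We shall show that $h$ is rational. Since this applies to every coefficient, (3.5) will contradict the independence of the $h_i$.

By the definition of $\mathbb F_\nu$, we can write

$$h\circ\ell_0=\frac{X\cdot\gamma}{Y\cdot\gamma},\qquad Y\cdot\gamma\neq0,$$

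where $X,Y$ are finite vectors with entries in $\mathbb F_{\nu-1}$, and the entries of $\gamma$ belong to $\mathcal M\circ\ell_\nu$. Choose $e$ with $\ell_\nu(e)=0$ and $\ell_0(e)=1$, and denote translation by $be$ with a superscript $b$. These translations fix $\gamma$. Therefore the vectors

$$\Gamma_b:=(h_b\circ\ell_0)\,Y^b-X^b$$

satisfy $\Gamma_b\cdot\gamma=0$, whereas $Y^b\cdot\gamma\ne0$.

Let $\Gamma_{b_1},\dots,\Gamma_{b_\kappa}$ be a basis, over $\mathbb F_\nu$, of the span of all the $\Gamma_b$; the case $\kappa=0$ is allowed. The vector $Y^b$ is outside this span. So the matrix $(Y^b,\Gamma_{b_1},\dots,\Gamma_{b_\kappa})$ has a nonzero minor $\Delta_b$ of order $\kappa+1$. Let $\Delta_b'$ be the same minor with $X^b$ in place of $Y^b$. Since $\Gamma_b$ is inside the span,

$$(h_b\circ\ell_0)\,\Delta_b=\Delta_b'. \tag{3.6}$$

Let $g_1,\dots,g_\iota$ be a basis, over $\mathbb C(\zeta)$, of the span of the products $\prod_{i\in J}h_{b_i}$, $J\subset\{1,\dots,\kappa\}$. This basis does not depend on $b$. Both minors are linear combinations of the $g_i\circ\ell_0$ with coefficients in $\mathbb F_{\nu-1}$. By (3.6) and $(D_{\nu-1})$, the list

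$$h_bg_1,\dots,h_bg_\iota,\ g_1,\dots,g_\iota$$

is linearly dependent over $\mathbb C(\zeta)$. Thus $h_bw=v$, where $v$ and $w$ are combinations of the $g_i$ with polynomial coefficients. Here $w\neq0$, because the $g_i$ are independent.

For uncountably many $b$, the degrees of these coefficients have a common bound $M$. Then (3.3) holds with $\mathcal V=\mathrm{span}_{\mathbb C}\{\zeta^jg_i:0\le j\le M\}$. By Lemma 3.1, $h$ is rational, and the induction is complete.

**Theorem 3.2.** Let $\ell_0,\dots,\ell_\nu$ be nonzero, pairwise non-proportional linear forms with nonnegative coefficients. If $h_1,\dots,h_q\in\mathcal M$ are linearly independent over $\mathbb C(\zeta)$, then the $h_i\circ\ell_0$ are linearly independent over the field generated by $\mathbb C(z)$ and $\mathcal M\circ\ell_1,\dots,\mathcal M\circ\ell_\nu$. ///

## 4. Variational equations of all orders.

In this section and the next we assume (1)-(4) and translate $y_0$ to the origin. Fix $\omega_0,\dots,\omega_m$ with $m\ge1$. Let $\mathcal C$ be the convex set of relaxed controls. It contains $0$, and its interior in $L^\infty$ is dense in it. Write $y[v]$ for the solution of (2.2), and $f(y,v)$ for the sum in that equation.

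The following continuity property will be used repeatedly:

$$v^i\to v\ \text{ weakly-}*\text{ in }\mathcal C\quad\Longrightarrow\quad y[v^i]\to y[v]\ \text{ uniformly}. \tag{4.1}$$

To verify it, put $y=y[v]$, and make the $f(\cdot,\omega_\mu)$ globally Lipschitz by modifying them outside a ball that contains the range of $y$ in its interior. The modified solutions $y^i$ satisfy

$$y^i-y=K*\big(f(y^i,v^i)-f(y,v^i)\big)+K*\big(f(y,v^i)-f(y,v)\big).$$

The last terms are equicontinuous and tend to zero pointwise, hence uniformly. In the norm $\sup e^{-\sigma t}|\cdot|$ with $\sigma$ large, the first term is at most half of $\|y^i-y\|$. So $y^i\to y$, and $y^i=y[v^i]$ for large $i$.

We also use the classical chattering construction. Divide $[0,T]$ into $L$ equal cells. On each cell apply $\omega_0,\dots,\omega_m$ in this order, giving $\omega_\mu$ a duration equal to the integral of $v_\mu$ over the cell. Call the resulting switching control $\Pi_Lv$. For fixed $L$, the map $\Pi_L$ is continuous from the norm topology to the weak-$*$ topology. Since $\Pi_Lv-v$ is bounded and has mean zero on each cell,

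$$v^L\to v\ \text{ in norm in }\mathcal C\quad\Longrightarrow\quad\Pi_Lv^L\to v\ \text{ weakly-}*. \tag{4.2}$$

If $v$ is interior to $\mathcal C$, all durations are positive. For such $v$ the sequence $\mathbf a$ depends only on $L$, and $v$ affects only the switching times.

The map $(y,v)\mapsto y-K*f(y,v)$ is analytic from $C\times L^\infty$ to $C$. Its derivative in $y$ is the identity minus a Volterra operator, which is invertible. By the implicit function theorem, the end-point map $E(v):=y[v](T)$ is analytic on a connected open set $\mathcal D\supset\mathcal C$. We write the expansions at $v=0$ into homogeneous polynomials as

$$y[v]=\sum_{j\ge1}y^{(j)},\qquad E=\sum_{j\geq1}E_j.$$

Put $A:=f_y(0,a_*)$ and $\rho:=\sum_{i\ge0}(KA)^{*i}*K$. For large $\sigma>0$ this series converges in $L^1(e^{-\sigma t}dt)$, and its transform is

$$Z(\zeta)=(I-\hat K(\zeta)A)^{-1}\hat K(\zeta). \tag{4.3}$$

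The entries of $Z$ belong to $\mathcal M$. Equation (2.2) is equivalent to $y=\rho*(f(y,v)-Ay)$. Consequently the variational equations have the form

$$y^{(j)}=\rho*G_j\big(v,y^{(1)},\dots,y^{(j-1)}\big), \tag{4.4}$$

where each $G_j$ is a polynomial with constant coefficients.

We describe these terms by their transfer functions, as is customary for Volterra series [Ru]. Let $P$ be a polynomial expression, with complex coefficients, in the components of the $E_j$, homogeneous of degree $s\ge1$ in $v$. Fix $\mu=(\mu_1,\dots,\mu_s)\in\{1,\dots,m\}^s$. Substitute $v=\sum_i\varepsilon_i\varphi_ie_{\mu_i}$, where the $e_{\mu_i}$ are coordinate vectors and the $\varphi_i$ are bounded Borel functions, extended by zero to $t<0$. The coefficient of $\varepsilon_1\cdots\varepsilon_s$ in $P$ is

$$\int_{[0,\infty)^s}\varphi_1(T-t_1)\cdots\varphi_s(T-t_s)\,dW_{P,\mu}(t), \tag{4.5}$$

where $e^{-\sigma(t_1+\dots+t_s)}W_{P,\mu}$ is a finite measure. These measures are constructed by induction from (4.4). An input contributes a unit mass at $0$, a product contributes a sum of product measures, and $\rho*$ contributes convolution with the image of $\rho(t)dt$ on the diagonal. Let $\hat P_\mu(z_1,\dots,z_s)$ be the Laplace transform of $W_{P,\mu}$.

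For a nonempty $S\subset\{1,\dots,s\}$, put $z_S:=\sum_{i\in S}z_i$. Let $H_S$ be the transform belonging to $E_{|S|}$, with the variables $z_i$ and indices $\mu_i$, $i\in S$. The construction gives

$$H_S=Z(z_S)\,G_S, \tag{4.6}$$

where $G_S$ is a polynomial in the entries of the matrices $Z(z_{S'})$ with $\emptyset\ne S'\subsetneq S$. The transform of a product is the sum, over all ways of distributing the indices among the factors according to their degrees, of the products of their transforms.

If all $\hat P_\mu$ vanish, then all $W_{P,\mu}$ vanish, and $P=0$ by polarization. Conversely, suppose that $P$ vanishes on $L^\infty(0,T;R^m)$. Testing (4.5) with functions continuous on $[0,T]$ shows that $W_{P,\mu}$ vanishes on $[0,T]^s$. Hence

$$\hat P_\mu(z+x\mathbf 1)=O(e^{-Tx})\qquad\text{as }x\to+\infty.$$

By (4.6), the left side belongs to $\mathcal M$ as a function of $x$. It is zero by (3.1). This proves:

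**Lemma 4.1.** Under (1)-(4), a homogeneous expression $P$ as above vanishes for all $v\in L^\infty(0,T;R^m)$ if and only if $\hat P_\mu\equiv0$ for every $\mu$. ///

## 5. The flatness theorem.

We first prove flatness under a condition on the linearized equation alone:

$$1\ \text{ is not a linear combination, over }\mathbb C(\zeta),\text{ of the entries of }Z(\zeta). \tag{5.1}$$

Let $r=\dim V$. There is nothing to prove if $r=0$. Choose the finite list $\omega_0,\dots,\omega_m$ so large that the end-points of its switching controls span $V$. It may be taken to contain any prescribed finite subset of $U$. By (4.1) and (4.2), $E(\mathcal C)\subset V$. By analyticity, $E(\mathcal D)\subset V$.

Consider the decreasing subspaces

$$\Lambda_j:=\{\lambda\in V^*:\lambda E_1=\dots=\lambda E_{j-1}=0\},\qquad j\ge1.$$

Their intersection is zero, because the values of $E$ span $V$. Choose a basis of a complement of $\Lambda_{j+1}$ in $\Lambda_j$ for each $j$. Together these give a basis $\lambda_1,\dots,\lambda_r$ of $V^*$. The lowest term of $\lambda_iE$ is a homogeneous polynomial $P_i=\lambda_iE_{j_i}$, and those $P_i$ that have the same degree are linearly independent.

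We claim that $P_1,\dots,P_r$ are algebraically independent. Otherwise, give the $i$-th variable the weight $j_i$. By scaling $v$, there is a nonzero weighted homogeneous polynomial $\Phi$ with

$$\Phi(P_1,\dots,P_r)=0. \tag{5.2}$$

Take one of least weighted degree $s$. Let $j$ be the greatest weight of a variable that occurs in $\Phi$, and let $S=\{1,\dots,j\}$.

By Lemma 4.1, every transform of the left side of (5.2) vanishes. Such a transform is a linear combination of products of factors $\lambda_iH_B$, where the blocks $B$ form a partition of $\{1,\dots,s\}$ and have at most $j$ elements. No block strictly contains $S$. By (4.6), therefore, $Z(z_S)$ occurs only in those products that have $S$ as a block, and it occurs in them linearly. Their sum is

$$\sum_{i:\,j_i=j}(\lambda_iH_S)\,R_i, \tag{5.3}$$

where $R_i$ is the transform of $(\partial_i\Phi)(P_1,\dots,P_r)$ in the variables outside $S$. If $s=j$, then $R_i$ is simply the constant $\partial_i\Phi$.

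Let $\mathbb F$ be the field generated by $\mathbb C(z)$ and all $h(z_{S'})$ with $h\in\mathcal M$ and $\emptyset\neq S'\neq S$. Expression (5.3) is an $\mathbb F$-linear combination of the entries of $Z(z_S)$, and all the remaining products lie in $\mathbb F$. By (5.1), a basis over $\mathbb C(\zeta)$ of the span of the entries of $Z$ remains independent when $1$ is adjoined. The forms $z_{S'}$, including $z_S$, are pairwise non-proportional. So Theorem 3.2, with $\ell_0=z_S$, shows that (5.3) vanishes by itself.

Now fix the variables and the indices $\mu_l$ outside $S$, so that the $R_i$ are numbers. The variables and indices in $S$ are still arbitrary. Lemma 4.1 gives $\sum_{j_i=j}R_iP_i=0$, and linear independence gives $R_i=0$. Since the fixed data were arbitrary, Lemma 4.1 yields

$$(\partial_i\Phi)(P_1,\dots,P_r)=0\qquad\text{whenever }j_i=j.$$

At least one of these derivatives is a nonzero polynomial, and its weighted degree is less than $s$. This contradiction proves the claim.

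We turn the claim into a statement about rank. For a finite-dimensional subspace $\mathcal X\subset L^\infty$, the relations among the restrictions $P_i|_{\mathcal X}$ form a prime ideal. These ideals decrease as $\mathcal X$ grows, and their intersection is zero. Chains of prime ideals in $r$ variables have bounded length, so one of the ideals is zero. By the Jacobian criterion, the restriction of $(P_1,\dots,P_r)$ to that subspace has rank $r$ at some point.

As $\varepsilon\to0$, we have $\varepsilon^{-j_i}\lambda_iE(\varepsilon v)\to P_i(v)$ in $C^1$ on bounded subsets of $\mathcal X$. Hence $dE$ has rank $r$ somewhere in $\mathcal D$. A suitable $r\times r$ minor of $dE$ is then a nonzero analytic function on $\mathcal D$, and so

$$dE(v)\ \text{ maps onto }V\text{ for all }v\text{ in a dense open subset of }\mathcal D. \tag{5.4}$$

It remains to realize these directions by switching times. Let $\bar v\in\mathcal C$. Choose $v^0$ in the interior of $\mathcal C$, as close to $\bar v$ as desired, with $dE(v^0)$ onto $V$. Identify $V$ with $R^r$. Choose an affine family $v^\xi$ through $v^0$ such that $\Psi(\xi):=E(v^\xi)$ has $d\Psi(0)=I$. For small $\delta$ and $|\xi|\le\delta$, the control $v^\xi$ is interior to $\mathcal C$, and

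$$|\Psi(\xi)-\Psi(0)-\xi|\le\delta/4.$$

By (4.1) and (4.2), the maps $\Psi_L(\xi):=E(\Pi_Lv^\xi)$ are continuous and converge to $\Psi$ uniformly on this ball. The whole trajectories converge uniformly as well. Take $L$ so large that $|\Psi_L-\Psi|\le\delta/4$. If $|x-\Psi(0)|<\delta/2$, then $\xi\mapsto\xi+x-\Psi_L(\xi)$ maps the ball into itself. By Brouwer's theorem, $\Psi_L(\xi)=x$ for some $\xi$. We have thus established:

**Theorem 5.1.** Assume (1)-(4) and (5.1). Then $\mathcal R(T)$ is flat. More precisely, let a relaxed trajectory $\bar y$ and $\varepsilon>0$ be given. There are a fixed sequence $\mathbf a=(a_0,\dots,a_N)$ and a nonempty relatively open subset of $y_0+V$, every point of which is reached with $\mathbf a$ and some $\boldsymbol\tau\in S_N$, along a trajectory uniformly within $\varepsilon$ of $\bar y$. ///

Whenever $y(T)$ is continuously differentiable in $\boldsymbol\tau$, Sard's theorem applied to $\Psi_L$ shows that the switching-time derivatives $\partial_jy(T)$ of [BS2] span $V$ at some $\boldsymbol\tau$.

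We now relate (5.1) to resonance. By Cramer's rule, $Z=M(\hat k)/D(\hat k)$, where $M$ is a polynomial matrix with $M(0)=0$ and $D$ is a polynomial with $D(0)=1$. If (5.1) fails, then $q_0=\sum q_{il}Z_{il}$ for polynomials $q_0\ne0$ and $q_{il}$ in $\zeta$. In that case

$$Q(\zeta,w):=q_0(\zeta)D(w)-\sum_{i,l} q_{il}(\zeta)M_{il}(w) \tag{5.5}$$

satisfies (2.4). So, for non-resonant kernels, (5.1) holds for every system.

Conversely, suppose that (2.4) holds. We construct a system with a nonlinear constraint. By taking the real or the imaginary part of its coefficients, we may assume that $Q$ is real. Write $Q=\sum_i\zeta^iQ_i(w)$. Some $Q_i(0)$ is nonzero, and then $Q_i(\hat k)\not\equiv0$, because $\hat k\to0$ at $+\infty$. Thus $\zeta$ is algebraic over $R(\hat k(\zeta))$.

It follows that $z_1+z_2$ is algebraic over the field $\mathbb L:=R(\hat k(z_1),\hat k(z_2))$. Form the product of the polynomials $Q(\vartheta,w)$ over all conjugates $\vartheta$ of $z_1+z_2$. This product belongs to $\mathbb L[w]$, and it vanishes at $w=\hat k(z_1+z_2)$. Its constant term is the norm of $Q(z_1+z_2,0)$, which is nonzero. Clear denominators and multiply by $\hat k_1(z_1)\hat k_1(z_2)$. In multi-index notation we obtain a finite real relation

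$$\sum_{\beta,\beta'\neq0}\ \sum_\gamma c_{\beta\beta'\gamma}\,\hat k(z_1)^\beta\,\hat k(z_2)^{\beta'}\,\hat k(z_1+z_2)^\gamma\equiv0, \tag{5.6}$$

in which the sum of the terms with $\gamma=0$ is not identically zero.

Let the control be $(u,u')\in\{0,1\}^2$, with $a_*=(0,0)$. Write $k^{*\beta}$ for the convolution product with transform $\hat k^\beta$. As components of the state take

$$x_\beta=k^{*\beta}*u,\qquad x'_{\beta}=k^{*\beta}*u',\qquad \chi_{\beta\beta'\gamma}=k^{*\gamma}*(x_\beta x'_{\beta'}), \tag{5.7}$$

for all nonzero multi-indices up to the greatest length that occurs in (5.6). Each component is the convolution of one $k_j$ with a control, an earlier component, or a product of two earlier components. So (5.7) is a triangular system of the form (2.1), and it satisfies (1)-(4).

Define a linear and a quadratic form on its state space by

$$B_1(y):=\sum_{\gamma\ne0}c_{\beta\beta'\gamma}\,\chi_{\beta\beta'\gamma},\qquad B_2(y):=\sum c_{\beta\beta'0}\,x_\beta x'_{\beta'}.$$

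With $\omega_1=(1,0)$ and $\omega_2=(0,1)$, equation (2.2) is (5.7) for arbitrary bounded $u,u'$. Both $B_1(y(T))$ and $B_2(y(T))$ are bilinear in $(u,u')$. Their transforms are the parts of (5.6) with $\gamma\ne0$ and with $\gamma=0$, respectively. By Lemma 4.1, their sum vanishes identically, while $B_2(y(T))$ does not.

The functional $B_2(y(T))$ is weakly-$*$ continuous in each input, and the step functions with values in $\{0,1\}$ span a weakly-$*$ dense subspace. So $B_2$ is nonzero at some point of $\mathcal R(T)$. If $\mathcal R(T)$ had interior in $V$, then $B_1+B_2$ would vanish on $V$. By homogeneity $B_2$ would vanish on $V$, which is impossible. Together with Theorem 5.1, this gives our main result.

**Theorem 5.2.** Let $k_1,\dots,k_p$ satisfy (1).

(i). If the kernels are not resonant, then $\mathcal R(T)$ is flat for every system (2.1) and every $T>0$ that satisfy (2)-(4), in every dimension and for every control set.

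(ii). If the kernels are resonant, there is a system (2.1) with four control values and polynomial nonlinearities of degree at most two, satisfying (2)-(4) for all $T$, such that $\mathcal R(T)$ has empty interior in its affine hull for every $T>0$. ///

## 6. The case of a single kernel.

For $p=1$, both the resonance condition and the subspace $V$ become explicit. Let $d$ be the degree of $\hat k$ over $\mathbb C(\zeta)$, with $d=\infty$ if $\hat k$ is transcendental. The minimal polynomial of a nonzero algebraic function has nonzero constant term. Hence $k$ is resonant exactly when $d<\infty$.

Let $\nu$ be the degree of the minimal polynomial $\pi$ of the matrix $A=f_y(y_0,a_*)$. The resolvent $(xI-A)^{-1}$ is a matrix polynomial of degree $\nu-1$ divided by $\pi(x)$. Putting $x=1/w$, we find

$$w(I-wA)^{-1}=M(w)/D(w),$$

with $M$ and $D$ of degree at most $\nu$, $M(0)=0$ and $D(0)=1$. If (5.1) fails, then (5.5) is a nontrivial equation of degree at most $\nu$ for $\hat k$. Therefore (5.1) holds whenever $\nu<d$.

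To identify $V$, define

$$V_0:=\{0\},\qquad V_{i+1}:=\mathrm{span}\{f(y_0+x,a):x\in V_i,\ a\in U\}. \tag{6.1}$$

These subspaces increase. Consequently $V_n$ is the smallest subspace $V'$ such that $f(y_0+V',a)\subset V'$ for all $a$. For a linear system, (6.1) is Kalman's recursion. By uniqueness, all trajectories stay in $y_0+V_n$, so $V\subset V_n$.

For the opposite inclusion, suppose that $\mathcal R(T)$ is flat, and let $\lambda$ annihilate $V$. An initial waiting period with the value $a_*$ shows that $\mathcal R(t)\subset\mathcal R(T)$ for $t\le T$. Hence $k*(\lambda f(y,u))=0$ on $[0,T]$ for every switching control. The kernel vanishes on no interval $(0,\delta)$, so Titchmarsh's convolution theorem [T1] gives $\lambda f(y(t),u(t))=0$ almost everywhere on $[0,T]$.

Replace the control by an arbitrary $a\in U$ on $(T-\delta,T)$. By continuity we obtain $\lambda f(y(T-\delta),a)=0$, and then $\lambda f(y(T),a)=0$ on letting $\delta\to0$. Thus $\lambda f(\cdot,a)$ vanishes on $\mathcal R(T)$. By flatness and analyticity it vanishes on $y_0+V$. It follows that $V_n\subset V$.

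**Theorem 6.1.** Let $p=1$, and let $k$ satisfy (1).

(i). The reachable sets of all systems satisfying (2)-(4) are flat if and only if $\hat k$ is transcendental.

(ii). Assume (2)-(4), and suppose that the minimal polynomial of $f_y(y_0,a_*)$ has degree less than $d$. Then $\mathcal R(T)$ is flat, with affine hull $y_0+V_n$. In particular, it has interior points in $R^n$ if and only if $V_n=R^n$.

(iii). The degree hypothesis in (ii) holds if $\hat k$ is transcendental, or if $n<d$, or if $f_y(y_0,a_*)=0$ and $\hat k$ is not rational. ///

For instance, the system (2.3) is confined to a curve when $k=1$. It reaches an open subset of $R^n$, in every positive time, for every kernel satisfying (1) that is not an exponential polynomial.

Transcendence is usually easy to check. An algebraic transform has a convergent expansion $\sum_{i\ge1}c_i\zeta^{-i/q}$ at infinity, so that

$$k(t)=\sum_{i\ge1}\frac{c_i\,t^{i/q-1}}{\Gamma(i/q)},\qquad|c_i|\le C^i.$$

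Such a kernel behaves like a rational power at $t=0$. This excludes the lognormal and inverse Gaussian densities, and gamma densities of irrational shape. It also continues analytically along every path in $\mathbb C\setminus\{0\}$, with at most exponential growth at infinity. This excludes $(1+t)^{-\beta}$ for $\beta>0$, and $e^{-t^\beta}$ for $\beta>1$. The diffusion kernel $\sum_{i\ge1}e^{-i^2t}$ is excluded because its transform has infinitely many poles. All these kernels therefore have $d=\infty$.

Three examples, each with $U=\{0,1\}$, show the role of the hypotheses.

*The degree bound.* Let $k=t^{1/q-1}/\Gamma(1/q)$, so that $d=q$ and $k^{*q}=1$. For $1\le i\le q$, put $y_i=k^{*i}*u$ and $y_{q+i}=k^{*i}*(uy_q)$. Then $\nu=q$ and $y_{2q}=y_q^2/2$. So the strict inequality in (ii) cannot in general be weakened.

*Analyticity of the kernel.* The indicator function of $(0,1)$ has the transcendental transform $(1-e^{-\zeta})/\zeta$. With this kernel, (2.3) remains on its curve for $T\le1$.

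*The equilibrium.* Let $k=1/(1+t)$, $n=5$ and $y_0=0$. Put

$$\theta=e^{y_1}-1,\qquad \phi=(1+\theta)y_2-y_3,\qquad f=\mathrm{col}[1,\ u,\ \theta u,\ u\phi,\ \theta u\phi].$$

Along trajectories, $\theta=t$, $\phi=\int_0^tu\,ds$, and $(1+t)y_4-y_5=\phi^2/2$. A linear image of $\mathcal R(T)$ is thus an arc of a parabola, although $\hat k$ is transcendental. Condition (3) cannot simply be omitted.

## 7. Optimal control with a prescribed terminal state.

Assume (1)-(4) and (5.1), and let $U=\{\omega_0,\dots,\omega_m\}$ be finite. Let $F$ be continuous in $(t,y)$. We minimize

$$J=\int_0^TF(t,y(t),u(t))\,dt\qquad\text{subject to }y(T)=x. \tag{7.1}$$

Let $J_{\rm sw}(x)$ be the infimum over switching controls, with any finite number of switchings. Let $J_{\rm rel}(x)\le J_{\rm sw}(x)$ be the infimum over relaxed controls, for which the integrand is $\sum_\mu v_\mu F(t,y,\omega_\mu)$. Chattering alone does not show that these values agree, since it meets the terminal condition only approximately.

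By (4.1), the end-point and the cost are continuous on $\mathcal C$, which is compact and metrizable in the weak-$*$ topology. Together with (4.2), this shows that the relaxed reachable set is the compact set $\overline{\mathcal R(T)}$. On that set, $J_{\rm rel}$ is attained and lower semicontinuous.

For $\varepsilon>0$, let $O_\varepsilon$ be the interior, relative to $y_0+V$, of

$$\{x\in\mathcal R(T):J_{\rm sw}(x)<J_{\rm rel}(x)+\varepsilon\}.$$

Take $\bar x\in\overline{\mathcal R(T)}$ and an optimal relaxed control $\bar v$ for it. Near $\bar x$ we have $J_{\rm rel}>J_{\rm rel}(\bar x)-\varepsilon/2$. In the construction preceding Theorem 5.1, take $v^0$ close to $\bar v$, then $\delta$ small, and then $L$ large. By (4.1) and (4.2), all the controls $\Pi_Lv^\xi$ then cost less than $J_{\rm rel}(\bar x)+\varepsilon/2$. Their end-points cover a relatively open set as close to $\bar x$ as desired. Hence $O_\varepsilon$ is open and dense in $\overline{\mathcal R(T)}$. Applying Baire's theorem to $O_1,O_{1/2},O_{1/3},\dots$, we conclude:

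**Theorem 7.1.** Assume (1)-(4) and (5.1); the latter is automatic for non-resonant kernels. Let $U$ be finite and let $F$ be continuous in $(t,y)$. Then every target $x$ in a dense $G_\delta$ subset of the relaxed reachable set can be reached exactly with finitely many switchings, and $J_{\rm sw}(x)=J_{\rm rel}(x)$. ///
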